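# Cost-sensitive Classification with Infinitely Many Labels: When Is There a Calibrated Convex Surrogate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known risk bounds for the cost-sensitive loss of Lee, Lin and Wahba do not involve the number of labels. In this paper, we ask what remains of them when there are infinitely many labels. We show that for arbitrary costs in $[0,1]$ no convex surrogate is calibrated, whatever the space of scores and whatever the rule that turns a score into a label. We then characterize the families of costs that admit a calibrated separable convex surrogate, among convex families that are stable under small vanishing perturbations. The condition is combinatorial. Whenever it holds, the hinge loss of Lee, Lin and Wahba is itself calibrated, once the maximum selector is replaced by a suitable rule. For example, step-function costs and their uniform limits satisfy the condition when the labels lie on a line, but not when they lie in a plane.

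## 1. Introduction

Classifiers are usually trained by minimizing a convex surrogate of the loss of interest. This is justified when the surrogate is *calibrated*: for each conditional distribution and each $\varepsilon>0$, an excess surrogate loss below some $\delta>0$ forces an excess true loss below $\varepsilon$ (Bartlett et al., 2006; Steinwart, 2007). With finitely many labels, calibrated convex surrogates always exist.

Ávila Pires, Ghavamzadeh & Szepesvári (2013) studied the surrogate of Lee et al. (2004) with arbitrary non-negative, input-dependent costs. Their calibration function depends on just two of the costs, and for the hinge loss it is at least $\varepsilon$. The number of labels appears nowhere in it. It is therefore natural to ask whether this loss, or any convex loss, is calibrated when the number of labels is infinite.

Our main contribution is an answer to this question. For unrestricted costs, *no* convex surrogate is calibrated. The scores may lie in any vector space, the map from scores to labels may be arbitrary, and $\delta$ may depend on the distribution in any way. Convexity is the cause, since the true loss is a calibrated non-convex surrogate for itself. To our knowledge, this is the first impossibility result for convex surrogates that does not restrict the space of scores.

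For restricted costs, we give a necessary and sufficient condition, under a stability assumption on the costs and a countability assumption on the surrogate. The family of costs must split into countably many parts, none of which contains arbitrarily large "stars". In that case the hinge loss of Lee et al. (2004) is calibrated with a suitable selector. In this setting the hinge loss is thus universal: if any convex surrogate works, then it does.

The paper proceeds as follows. Section 2 describes the problem, states the results and lists examples. Section 3 proves the characterization. Section 4 proves the impossibility result and shows that any single positive tolerance can still be met. Section 5 discusses earlier work. The calculations for the examples are in Appendix A.

## 2. Risk Bounds with Infinitely Many Labels

Let $\mathcal K$ be a countably infinite label set with a fixed enumeration. A *cost vector* is a bounded function $y:\mathcal K\to[0,\infty)$. We write
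$$y_*=\inf_k y_k,\qquad g(y,k)=y_k-y_*,$$
and call $g(y,k)$ the *gap* of label $k$. Measurability of cost vectors refers to the product $\sigma$-algebra. The symbol $\|\cdot\|$ denotes the supremum norm, and $c_0$ is the Banach space of sequences on $\mathcal K$ that tend to zero.

Let $X$ be a random input and $Y$ a random cost vector, and put $\rho(x)=\mathbb E[Y\mid X=x]$. The risk of a classifier $d$ is $\mathcal R(d)=\mathbb E[Y_{d(X)}]$. Choosing the first label whose gap is below a given threshold shows that the infimum of the risk is $\mathcal R^*=\mathbb E[\rho(X)_*]$. Prior knowledge about the costs is described by a nonempty family $\mathcal Y$ of cost vectors.

### 2.1. Convex Surrogates and the Loss of Lee et al. (2004)

**Definition 2.1.** A *convex surrogate* on $\mathcal Y$ consists of a convex subset $T$ of a real vector space, a loss $L:T\times\mathcal Y\to[0,\infty)$ that is convex in its first argument, and a *selector* $f:T\to\mathcal K$.

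For a distribution $\mu$ on $\mathcal Y$ with bounded mean $\rho(\mu)$, write
$$L(t,\mu)=\int L(t,y)\,d\mu(y),\qquad H(\mu)=\inf_{t\in T}L(t,\mu).$$
We identify a cost vector with its point mass. Whenever distributions of infinite support are considered, we require that each $L(t,\cdot)$ be measurable and that $H$ be finite.

**Definition 2.2.** The surrogate is *calibrated at $\mu$* if for every $\varepsilon>0$ there is a $\delta>0$ such that
$$L(t,\mu)<H(\mu)+\delta\ \Longrightarrow\ g(\rho(\mu),f(t))<\varepsilon .$$
It is *separable* if there is a countable $T_0\subset T$ with $\inf_{t\in T_0}L(t,y)=H(y)$ for all $y\in\mathcal Y$.

Separability holds if $L$ is continuous in $t$ on a separable metric space. It also holds for every cost-weighted loss $\sum_k y_k\psi_k(t)$ with $\psi(t)\in\ell_1$, whatever $T$ is, because $\ell_1$ is separable. A surrogate that is not separable cannot be minimized to arbitrary accuracy by an algorithm whose outputs are finite strings.

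With $K$ labels, the hinge loss of Lee et al. (2004) is $\sum_k y_k(1+t_k)_+$, subject to $\sum_kt_k=0$. Substituting $u_k=(1+t_k)/K$ and dividing by $K$ gives a form that makes sense for any label set:
$$L_{\rm h}(u,y)=\sum_k y_k\,(u_k)_+,\qquad u\text{ finitely supported},\quad\sum_ku_k=1 . \tag{1}$$
We give these scores the $\ell_1$ topology. The vector $\pi(u)=u_+/\|u_+\|_1$ is a distribution over labels. Since $\|u_+\|_1\ge1$ and costs are non-negative,
$$L_{\rm h}(u,\rho)-\rho_*\ \ge\ \sum_k\pi_k(u)\,g(\rho,k). \tag{2}$$
The unit vectors approach the value $\rho_*$. Hence $H(\mu)=\rho(\mu)_*$ and the loss is separable. Likewise, the surrogate risk $\mathcal R_{\rm h}(h)=\mathbb E[L_{\rm h}(h(X),Y)]$ has infimum $\mathcal R^*$ over measurable scoring functions $h$.

With $K$ labels, the largest coordinate of $\pi(u)$ is at least $1/K$, so (2) recovers the hinge bound of Ávila Pires et al. (2013). With infinitely many labels, the maximum selector already fails for $\rho=(2,1,1,\dots)$: take $u$ nearly uniform on many labels, with a slight excess on the first. We must therefore allow other selectors.

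### 2.2. Risk Bounds

**Definition 2.3.** An *$(\varepsilon,m)$-star* in a set $A$ of cost vectors consists of $y^1,\dots,y^m\in A$ and labels $k_1,\dots,k_m$ such that
$$g(y^i,k_i)\ge\varepsilon\quad\text{and}\quad g(y^i,k_j)\le 1/m\quad(j\ne i).$$
The set $A$ has *finite $\varepsilon$-star number* if, for some $m$, it contains no $(\varepsilon,m)$-star. A family is *thin* if, for every $\varepsilon>0$, it is a countable union of sets of finite $\varepsilon$-star number.

In a large star, a random one of the labels is nearly optimal for all the cost vectors, but each particular label is bad for one of them. Note that an $(\varepsilon,m+1)$-star contains an $(\varepsilon,m)$-star.

**Theorem 2.1 (Risk bound).** *Let $\mathcal Y$ be thin. There are a Borel selector $f$ for the hinge loss and a positive function $\delta(\rho,\varepsilon)$, measurable in $\rho\in\mathcal Y$, with the following property. If $\rho(X)\in\mathcal Y$ and $\|\rho(X)\|\le M$ almost surely, then for all measurable $h$ and all $\varepsilon,\tau>0$,*
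$$\mathcal R(f\circ h)-\mathcal R^*\le\varepsilon+M\,\mathbb P\big(\delta(\rho(X),\varepsilon)<\tau\big)+\frac M\tau\big(\mathcal R_{\rm h}(h)-\mathcal R^*\big).$$
*In particular, $\mathcal R_{\rm h}(h_n)\to\mathcal R^*$ implies $\mathcal R(f\circ h_n)\to\mathcal R^*$.*

A converse needs some assumption, since a family in which one fixed label is always optimal is trivial however many stars it has. Call $y$ an *inner point* of $\mathcal Y$ if $y+z\in\mathcal Y$ for all $z\in c_0$ of sufficiently small norm.

**Assumption 2.1.** The family $\mathcal Y$ is convex, and each of its members is an inner point.

Thus the family may restrict the asymptotic behaviour of the costs, but it imposes no exact relation among finitely many of them.

The obstruction to thinness is a tree of stars. Let $\Sigma=\prod_{n\ge1}\{1,\dots,n\}$. An *$\varepsilon$-star tree* in $\mathcal Y$ assigns a label $k(s)$ to each nonempty finite prefix $s$, and a vector $y^\sigma\in\mathcal Y$ to each $\sigma\in\Sigma$, so that for all $n$ and all $j\le n$ with $j\neq\sigma_n$,
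$$g\big(y^\sigma,k(\sigma_1,\dots,\sigma_n)\big)\ge\varepsilon,\qquad g\big(y^\sigma,k(\sigma_1,\dots,\sigma_{n-1},j)\big)\le 1/n .$$

**Theorem 2.2 (Characterization).** *Under Assumption 2.1, the following are equivalent.*

*(a) Some separable convex surrogate is calibrated at every finitely supported distribution on $\mathcal Y$.*

*(b) With a suitable selector, the hinge loss (1) is calibrated at every distribution whose mean lies in $\mathcal Y$.*

*(c) $\mathcal Y$ is thin.*

*If $\mathcal Y$ is a Borel set, these are also equivalent to:*

*(d) $\mathcal Y$ contains no $\varepsilon$-star tree for any $\varepsilon>0$.*

For unrestricted costs, even separability can be dropped. Call $\mu$ *well separated* if, for some $\gamma>0$, only finitely many labels have gap below $\gamma$ under $\rho(\mu)$. Such problems are effectively finite.

**Theorem 2.3 (Impossibility).** *No convex surrogate on $[0,1]^{\mathcal K}$ is calibrated at every distribution. More precisely, suppose that a convex surrogate is calibrated at every well-separated distribution. Then for each $\varepsilon\in(0,1)$ there are a distribution $\mu$ and scores $t_n$ such that*
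$$L(t_n,\mu)\to H(\mu)\qquad\text{and}\qquad g(\rho(\mu),f(t_n))=\varepsilon\ \text{ for all }n .$$

Theorem 2.1 follows from its pointwise version, Lemma 3.2 below.

*Proof of Theorem 2.1.* Take $f$ and $\delta$ from Lemma 3.2, and let $e(x)=L_{\rm h}(h(x),\rho(x))-\rho(x)_*$. If $\delta(\rho(x),\varepsilon)\ge\tau$ and $e(x)<\tau$, then the gap of $f(h(x))$ is below $\varepsilon$. Otherwise it is at most $M$. Take expectations and use $\mathbb P(e(X)\ge\tau)\le\mathbb E[e(X)]/\tau$. For the last claim, let $n\to\infty$, then $\tau\to0$, then $\varepsilon\to0$. ∎

Table 1 lists some examples, which are derived in Appendix A.

| Labels | Costs | Calibrated convex surrogate |
|---|---|---|
| any | a family separable in the norm $\Vert\cdot\Vert$ | hinge |
| $\mathbb Q\cap[0,1]$ | uniform limits of step functions | hinge |
| $\mathbb Q\cap[0,1]$ | lost revenue of a reserve price | hinge, with $\delta=\varepsilon^2/4$ |
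| $\mathbb Q^2\cap[0,1]^2$ | uniform limits of step functions | no separable one |
| $\mathbb Q$ | 1-Lipschitz, with values in $[0,1]$ | none |

*Table 1.* The first row includes convergent cost sequences, ordinary classification with countably many classes, and continuous costs on a compact metric space containing the labels. Step functions are linear combinations of indicators of intervals, or of products of intervals. Single points count as intervals.

## 3. Proof of Theorem 2.2

We break the proof into a series of lemmas. The first two construct the selector. For a finitely supported distribution $\pi$ over labels, write $g(y,\pi)=\sum_k\pi_kg(y,k)$.

**Lemma 3.1.** *Suppose that $A$ contains no $(\varepsilon,m)$-star. For $\gamma>0$, let*
$$R=\{k:\ \text{some }y\in A\text{ has }g(y,k)\ge\varepsilon\text{ and }g(y,\pi)<\gamma\}.$$
*Then $\pi(R)<m^3\gamma$.*

*Proof.* Suppose that $p=\pi(R)\ge m^3\gamma$, and fix a witness $y(k)$ for each $k\in R$. Draw $k_1,\dots,k_m$ independently from $\pi$ conditioned on $R$. For $i\ne j$, conditioning on $k_i$ gives $\mathbb E\,g(y(k_i),k_j)\le\gamma/p$. The sum over all such pairs therefore has expectation at most $m^2\gamma/p\le1/m$. For some outcome every term is at most $1/m$, and this outcome is an $(\varepsilon,m)$-star. ∎

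**Lemma 3.2.** *If $\mathcal Y$ is thin, there are a Borel selector $f$ and a positive function $\delta(\rho,\varepsilon)$, measurable in $\rho\in\mathcal Y$, such that $L_{\rm h}(u,\rho)<\rho_*+\delta(\rho,\varepsilon)$ implies $g(\rho,f(u))<\varepsilon$.*

*Proof.* We first make the parts in Definition 2.3 measurable. Suppose that $A$ has no $(\varepsilon/2,m)$-star. Enlarge it to the set of all $y\in\mathcal Y$ whose gap vector $g(y,\cdot)$ lies in the pointwise closure of the gap vectors of $A$. This set is measurable in $\mathcal Y$. It has no $(\varepsilon,m+1)$-star, since approximating $m$ members of one would give an $(\varepsilon/2,m)$-star in $A$.

Now list the parts for $\varepsilon=1,\frac12,\frac13,\dots$ in a single sequence $(A_n,\varepsilon_n,m_n)_{n\ge1}$, where $A_n$ is measurable and has no $(\varepsilon_n,m_n)$-star. Put $\gamma_n=2^{-n}m_n^{-3}$. Let $R_n(u)$ be the set of Lemma 3.1 for $A_n$, $\varepsilon_n$, $\gamma_n$ and $\pi(u)$. The union of the sets $R_n(u)$ has $\pi(u)$-mass below $\sum_n2^{-n}=1$, so we may define
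$$f(u)=\text{the first label outside }\textstyle\bigcup_nR_n(u).$$
Each set $\{u:k\in R_n(u)\}$ is open, so $f$ is Borel.

Given $\rho$ and $\varepsilon$, let $n$ be the least index with $\rho\in A_n$ and $\varepsilon_n\le\varepsilon$, and put $\delta(\rho,\varepsilon)=\gamma_n$. If the excess loss of $u$ is below $\gamma_n$, then $g(\rho,\pi(u))<\gamma_n$ by (2). Since $f(u)\notin R_n(u)$, it follows that $g(\rho,f(u))<\varepsilon_n\le\varepsilon$. ∎

We turn to necessity, and fix an arbitrary convex surrogate. The idea is to force the selector onto the labels of a star by giving these labels a small discount. The next lemma shows that the discount can be given at a surrogate cost that does not depend on the star.

**Lemma 3.3.** *Let $t_0\in T$ and let $y^0$ be an inner point of $\mathcal Y$. There are $B,r>0$ with the following property. For every finite $S\subset\mathcal K$, some finitely supported distribution $\nu_0$ on $\mathcal Y$ satisfies $L(t_0,\nu_0)\le B$ and*
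$$\rho(\nu_0)_k\le y^0_k-r\quad(k\in S),\qquad \rho(\nu_0)_k\ge y^0_k-r/2\quad(k\notin S).$$

*Proof.* Let $U$ be an open ball about $0$ in $c_0$ with $y^0+U\subset\mathcal Y$. It is the union of the sets $U_B=\{z\in U:L(t_0,y^0+z)\le B\}$ over the positive integers $B$. By the Baire category theorem, some $U_B$ is dense in an open ball contained in $U$. Let this ball have centre $z_0$ and radius $4r$. Increase $B$ so that also $L(t_0,y^0-z_0)\le B$.

Given $S$, choose $z\in U_B$ within distance $r$ of $z_0-3r\mathbf 1_S$. Let $\nu_0$ give weight $1/2$ to each of $y^0+z$ and $y^0-z_0$. Its mean is $y^0+(z-z_0)/2$, which satisfies both inequalities. ∎

Convexity enters through the following minimax theorem (Fan et al., 1957). If $\phi_1,\dots,\phi_m$ are real-valued convex functions on a convex set and are bounded below, then there is a probability vector $\lambda$ with
$$\inf_t\max_i\phi_i(t)=\inf_t\sum_i\lambda_i\phi_i(t). \tag{3}$$

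**Lemma 3.4.** *Let $t_0\in T$, let $y^0$ be an inner point of $\mathcal Y$, and let $\eta>0$. There is a $\gamma=\gamma(t_0,y^0,\eta)>0$ with the following property. Let $\mu_1,\dots,\mu_m$ be distributions, and let $\pi$ be uniform on a finite label set $S$. Suppose that:*

*(i) $L(t_0,\mu_i)\le H(\mu_i)+\eta$ for all $i$;*

*(ii) $g(y^0,\pi)\le\gamma$ and $g(\rho(\mu_i),\pi)\le\gamma$ for all $i$;*

*(iii) the surrogate is calibrated at every well-separated finite mixture of the $\mu_i$ and point masses.*

*Then some $t\in T$ has $f(t)\in S$ and $L(t,\mu_i)\le H(\mu_i)+4\eta$ for all $i$.*

*Proof.* Take $B$ and $r$ from Lemma 3.3, and put
$$\theta=\frac\eta B,\qquad\gamma=\frac{\theta r}{4(2+\theta)}.$$
Given $S$, take $\nu_0$ from the same lemma. Write $D_i(t)=L(t,\mu_i)-H(\mu_i)\ge0$ and define
$$\Phi(t)=\max_iD_i(t)+\frac1m\sum_iD_i(t)+\theta L(t,\nu_0).$$
By (i), $\Phi(t_0)\le3\eta$. Apply (3) on the convex set $T'=\{\Phi<\infty\}$. This gives weights $w_i=\lambda_i+1/m$, which are positive and sum to $2$, such that
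$$\Psi(t)=\sum_iw_iD_i(t)+\theta L(t,\nu_0)$$
has the same infimum over $T'$ as $\Phi$. Outside $T'$ both functions are infinite. Since $\Psi\le\Phi$, any minimizing sequence $(t_n)$ for $\Phi$ also minimizes $\Psi$ over $T$. Up to an additive constant, $\Psi$ equals $(2+\theta)L(\cdot,\nu)$, where
$$\nu=\frac{\sum_iw_i\mu_i+\theta\nu_0}{2+\theta}.$$
Hence $L(t_n,\nu)\to H(\nu)$.

Put $b=\sum_iw_i\,\rho(\mu_i)_*+\theta y^0_*$. For $k\notin S$ we have $(2+\theta)\rho(\nu)_k\ge b-\theta r/2$. By (ii), the average of $(2+\theta)\rho(\nu)_k$ over $k\in S$ is at most
$$b+(2+\theta)\gamma-\theta r=b-\tfrac34\theta r .$$
So every label outside $S$ has gap at least $\gamma$ under $\rho(\nu)$, and $\nu$ is well separated. By (iii), $f(t_n)\in S$ for large $n$. For large $n$ we also have $\max_iD_i(t_n)\le\Phi(t_n)\le4\eta$. ∎

The last lemma relates thinness to trees.

**Lemma 3.5.** *A thin family contains no star tree. A Borel family that is not thin contains one.*

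*Proof.* Suppose that $\mathcal Y=\bigcup_iA_i$ contains an $\varepsilon$-star tree. By the Baire category theorem, some set $\{\sigma:y^\sigma\in A_i\}$ is dense among the extensions of some prefix. For any large $n$, extend that prefix to length $n-1$, and pick one member of the dense set through each of its $n$ children. This gives an $(\varepsilon,n)$-star in $A_i$. So $\mathcal Y$ is not thin.

Conversely, let $\mathcal Y$ be Borel, and suppose that the required cover does not exist at level $\varepsilon$. Stars depend only on gap vectors. The set of gap vectors is a Borel image of $\mathcal Y$, so it is analytic. It is therefore the image of a complete separable metric space $Z$ under a map $\Gamma$ that is continuous for the product topology (Kechris, 1995, Section 14).

Call $E\subset Z$ *small* if $\Gamma(E)$ is a countable union of sets of finite $\varepsilon$-star number. The union of all small open sets is small, because $Z$ has a countable base. Its complement $Z'$ is closed and nonempty, and no nonempty relatively open subset of $Z'$ is small.

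We construct nonempty relatively open sets $O_s\subset Z'$, starting from $O_\emptyset=Z'$. Let $s$ have length $n-1$. The set $\Gamma(O_s)$ contains an $(\varepsilon,n+1)$-star. Keep $n$ of its members, $\Gamma(z_1),\dots,\Gamma(z_n)$ with $z_i\in O_s$, and call their labels $k(s,1),\dots,k(s,n)$. By continuity, $z_i$ has a relatively open neighbourhood $O_{s,i}$ on which the gap of $k(s,i)$ exceeds $\varepsilon/2$ and the gaps of the other $k(s,j)$ are below $1/n$. Choose it with diameter at most $1/n$ and with closure inside $O_s$.

By completeness, the sets along any $\sigma\in\Sigma$ have a common point $z$. Let $y^\sigma\in\mathcal Y$ have gap vector $\Gamma(z)$. This defines an $(\varepsilon/2)$-star tree. ∎

*Proof of Theorem 2.2.* Lemma 3.2 gives (c)⇒(b), because the hinge loss is linear in the costs. Convexity of $\mathcal Y$ gives (b)⇒(a). Lemma 3.5 gives (c)⇔(d).

It remains to prove (a)⇒(c). Fix $\varepsilon>0$. For each $y\in\mathcal Y$, choose in order:

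1. an integer $N$ such that $L(t,y)\le H(y)+4/N$ implies $g(y,f(t))<\varepsilon$;
2. a score $t_0\in T_0$ with $L(t_0,y)\le H(y)+1/N$;
3. an integer $M\ge\|y\|$;
4. an integer $m>1/\varepsilon$ with $(M+1)/m\le\gamma(t_0,y,1/N)$.

Grouping the vectors by $(N,t_0,M,m)$ splits $\mathcal Y$ into countably many parts.

Suppose that the part indexed by $(N,t_0,M,m)$ contains an $(\varepsilon,m)$-star. Its labels are distinct because $1/m<\varepsilon$. The uniform distribution $\pi$ on them satisfies $g(y^i,\pi)\le(M+1)/m$ for all $i$. So Lemma 3.4 applies with $y^0=y^1$, $\mu_i=y^i$ and $\eta=1/N$. It gives a score $t$ and an index $i$ with $f(t)=k_i$ and $L(t,y^i)\le H(y^i)+4/N$. By the choice of $N$, $g(y^i,k_i)<\varepsilon$, a contradiction. ∎

## 4. Calibration for Unrestricted Costs

Finitely supported distributions cannot prove Theorem 2.3. To see this, let the score be a pair $(p,a)$, where $p$ is a finitely supported distribution on $[0,1]^{\mathcal K}$ and $a\in(0,1]$. Use the loss $a+\|p-\mathbf 1_{\{y\}}\|_2^2$, and select a label of gap below $a$ for the mean of $p$. If $\mu$ is finitely supported, then along a minimizing sequence $a\to0$ and $p\to\mu$ in total variation. This non-separable surrogate is therefore calibrated at every such $\mu$. We use non-atomic distributions instead.

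*Proof of Theorem 2.3.* Let $\Omega=\{0,1\}^{\mathbb N}$, and identify $\mathcal K$ with the countable set of clopen subsets of $\Omega$. Put $b=(1-\varepsilon)/2$, and associate with $\omega\in\Omega$ the cost vector
$$y(\omega)_C=b+\varepsilon\,\mathbf 1\{\omega\in C\}.$$
We regard a probability measure $\mu$ on $\Omega$ as a distribution of cost vectors through this map. The empty set is an optimal label, so the gap of $C$ is $\varepsilon\mu(C)$. The constant vector $y^0\equiv b$ is an inner point of $[0,1]^{\mathcal K}$, and all its gaps vanish.

A *cell* of order $n$ is specified by $2^n$ disjoint uncountable compact subsets of $\Omega$, called its *blocks*. Its members are the non-atomic probability measures that give mass $2^{-n}$ to each block. Every uncountable compact subset of $\Omega$ contains a Cantor set. Hence cells are nonempty, and each block contains any finite number of disjoint uncountable compact sets.

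We use the following *shrinking* operation. Let $\mu$ belong to a cell $Q$, and let $L(t,\mu)<\infty$. In each block, the points at which $L(t,y(\omega))$ is at most its $\mu$-average over the block form a set of positive measure. Replace the block by a compact subset of this set of positive measure. The subset is uncountable because $\mu$ is non-atomic. We obtain a cell $Q'\subset Q$ with
$$L(t,\mu')\le L(t,\mu)\qquad\text{for all }\mu'\in Q'. \tag{4}$$

Start from any cell $Q_1$ of order $1$. Given $Q_n$, put $\eta=1/n$ and $a=\inf_{\mu\in Q_n}H(\mu)$. Choose $\mu\in Q_n$ and a score $t_0$ with $L(t_0,\mu)\le a+\eta$, and shrink. Every member $\mu'$ of the resulting cell $Q'$ satisfies
$$a\le H(\mu')\le L(t_0,\mu')\le a+\eta .$$

Take $m\ge1/\gamma(t_0,y^0,\eta)$. In each block of $Q'$, choose $m$ disjoint uncountable compact sets. The $i$-th choices are the blocks of a cell $Q'_i\subset Q'$. Disjoint compact subsets of $\Omega$ can be separated by clopen sets, so there are disjoint labels $C_1,\dots,C_m$ such that $C_i$ contains all blocks of $Q'_i$.

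Pick $\mu_i\in Q'_i$. Under $\mu_i$, the label $C_i$ has gap $\varepsilon$ and the other $C_j$ have gap $0$. So Lemma 3.4 applies with $S=\{C_1,\dots,C_m\}$. It gives a score $t_n$ and an index $i$ with
$$f(t_n)=C_i,\qquad L(t_n,\mu_i)\le a+5\eta .$$
Shrink $Q'_i$ using $\mu_i$ and $t_n$, and then replace each block by two disjoint uncountable compact subsets. This defines a cell $Q_{n+1}\subset Q_n$ of order $n+1$. By (4) and the definition of $a$, every $\mu\in Q_{n+1}$ satisfies
$$L(t_n,\mu)\le H(\mu)+5/n,\qquad g(\rho(\mu),f(t_n))=\varepsilon. \tag{5}$$

It remains to find a measure that lies in all the cells. Choose one member of each $Q_n$, and let $\mu$ be a weak limit of a subsequence. Each block of $Q_n$ is closed and has mass $2^{-n}$ under all later choices, so it has $\mu$-mass at least $2^{-n}$. There are $2^n$ disjoint blocks, so equality holds. No atom of $\mu$ can then exceed $2^{-n}$, for any $n$. Thus $\mu$ is non-atomic and belongs to every $Q_n$, and (5) holds for all $n$. ∎

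Theorem 2.3 is sharp in two respects. First, the selector must be deterministic: by (2), drawing a label from $\pi(u)$ gives a linear bound for all costs. Second, any single tolerance can be met deterministically.

**Proposition 4.1.** *There is one separable convex loss on $[0,1]^{\mathcal K}$ with the following property. For every $\varepsilon>0$ there is a selector $f_\varepsilon$ such that, for all $\mu$, $L(t_n,\mu)\to H(\mu)$ implies $\limsup_n g(\rho(\mu),f_\varepsilon(t_n))\le\varepsilon$.*

*Proof.* Take $\mathcal K=\{1,2,\dots\}$. Let $t=(u,v)$, where $u\ge0$ is finitely supported and $v\in[0,1]^{\mathcal K}$. Put $s=1-\sum_ku_k$ and
$$L(t,y)=\sum_ky_ku_k+\frac{s^2}2+\sum_k2^{-k}(v_k-y_k)^2 .$$
Finitely supported rational scores witness separability.

Write $\rho=\rho(\mu)$. For fixed $s$, the infimum of the expectation of the first two terms is
$$(1-s)\rho_*+s^2/2=(s-\rho_*)^2/2+\rho_*-\rho_*^2/2 .$$
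Along a minimizing sequence we therefore have $s\to\rho_*$, and also $v_k\to\rho_k$ for each $k$.

Let $f_\varepsilon(t)$ be the first $k$ with $v_k<s+\varepsilon$, or $1$ if there is none. Fix $k_0$ with $\rho_{k_0}<\rho_*+\varepsilon$. Eventually $k_0$ passes the test, so the selected label passes it too and is at most $k_0$. Convergence of the first $k_0$ coordinates of $v$ gives the claim. ∎

This loss has a selector for each tolerance, but by Theorem 2.3 it has no selector for all tolerances at once.

## 5. Related Work

Bartlett et al. (2006) and Steinwart (2007) developed calibration functions. Ávila Pires et al. (2013) and Ávila Pires & Szepesvári (2016) computed them for multiclass losses with finitely many labels. Our proofs do not depend on their results. Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021) bound from below the dimension that a consistent convex surrogate needs. Theorem 2.3 gives a problem for which no dimension, finite or infinite, is enough.

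The closest positive result for infinite label sets is that of Ciliberto et al. (2020). They assume that the loss is an inner product of bounded embeddings in a separable Hilbert space, and obtain a distribution-free square-root bound for least squares. Their assumption makes the expected costs separable in the supremum norm. Our bound depends on the distribution, but it covers every norm-separable family as well as non-separable ones, such as the second row of Table 1. Mohri & Muñoz Medina (2014) showed, under a continuity condition, that reserve prices have no non-trivial calibrated convex surrogate when the score is the price itself. The third row of Table 1 shows that a larger score space removes this obstacle.

Foster & Krishnamurthy (2018) used the cost-sensitive hinge loss to define a randomized policy, which is the idea behind (2). Cao et al. (2025) prove a similar inequality for smooth losses and make the prediction deterministic at a price governed by the number of predictions or the rank of the loss. Osokin et al. (2017) emphasized the effect of many labels on calibration functions. They also introduced consistency up to a level, of which Proposition 4.1 is a pointwise version.

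Several of our tools are adapted from other areas. Stars are a real-valued variant of the star number of Hanneke & Yang (2015), and Lemma 3.1 parallels their bound on the disagreement coefficient. Infinite trees characterize universal learning rates (Bousquet et al., 2021), and trees of stars appear in active learning (Hanneke et al., 2024). Lemma 3.5 is a Cantor–Bendixson argument. Countable decompositions are a standard tool in Banach space renorming (Moltó et al., 1997). The nested cells of Section 4 are modelled on the proof by Lindenstrauss (1972) that $\ell_\infty$ has no equivalent locally uniformly convex norm.

We have not characterized the families that violate Assumption 2.1. For these, thinness of the family of expected costs is sufficient but not necessary. We also do not claim that the selector of Lemma 3.2 is efficient or that its calibration function is sharp.

## References

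Ávila Pires, B., Ghavamzadeh, M., and Szepesvári, Cs. Cost-sensitive multiclass classification risk bounds. In *ICML*, 2013.

Ávila Pires, B. and Szepesvári, Cs. Multiclass classification calibration functions. arXiv:1609.06385, 2016.

Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. Convexity, classification, and risk bounds. *JASA*, 101, 2006.

Bousquet, O., Hanneke, S., Moran, S., van Handel, R., and Yehudayoff, A. A theory of universal learning. In *STOC*, 2021.

Cao, Y., Bao, H., Feng, L., and An, B. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. In *NeurIPS*, 2025.

Ciliberto, C., Rosasco, L., and Rudi, A. A general framework for consistent structured prediction with implicit loss embeddings. *JMLR*, 21, 2020.

Fan, K., Glicksberg, I., and Hoffman, A. J. Systems of inequalities involving convex functions. *Proc. AMS*, 8, 1957.

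Finocchiaro, J., Frongillo, R., and Waggoner, B. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

Foster, D. J. and Krishnamurthy, A. Contextual bandits with surrogate losses: Margin bounds and efficient algorithms. In *NeurIPS*, 2018.

Hanneke, S., Karbasi, A., Moran, S., and Velegkas, G. Universal rates for active learning. In *NeurIPS*, 2024.

Hanneke, S. and Yang, L. Minimax analysis of active learning. *JMLR*, 16, 2015.

Kechris, A. S. *Classical Descriptive Set Theory*. Springer, 1995.

Lee, Y., Lin, Y., and Wahba, G. Multicategory support vector machines. *JASA*, 99, 2004.

Lindenstrauss, J. Weakly compact sets: their topological properties and the Banach spaces they generate. *Annals of Mathematics Studies*, 69, 1972.

Mohri, M. and Muñoz Medina, A. Learning theory and algorithms for revenue optimization in second-price auctions with reserve. In *ICML*, 2014.

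Moltó, A., Orihuela, J., and Troyanski, S. Locally uniformly rotund renorming and fragmentability. *Proc. London Math. Soc.*, 75, 1997.

Osokin, A., Bach, F., and Lacoste-Julien, S. On structured prediction theory with calibrated convex surrogate losses. In *NIPS*, 2017.

Ramaswamy, H. G. and Agarwal, S. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17, 2016.

Steinwart, I. How to compare different loss functions and their risks. *Constructive Approximation*, 26, 2007.

## Appendix A. Calculations for the Examples

The first two rows of Table 1 follow from Lemma 3.2, which does not need Assumption 2.1, and the next two propositions.

**Proposition A.1.** *Every norm-separable family is thin.*

*Proof.* Cover the family by countably many balls of radius $\varepsilon/8$. Within one ball, the gaps of any given label differ by at most $\varepsilon/2$. So the ball contains no $(\varepsilon,m)$-star with $m\ge2$ and $1/m<\varepsilon/2$. ∎

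**Proposition A.2.** *On $\mathbb Q\cap[0,1]$, the cost vectors that are uniform limits of step functions form a thin family.*

*Proof.* Fix $\varepsilon$. For each $y$, choose a rational $q$ within $\varepsilon/16$ of $y_*$, and a step function $\tilde y$ with rational values and $\|y-\tilde y\|\le\varepsilon/16$. Surround its breakpoints $x_1<\dots<x_p$ by disjoint open intervals $I_1,\dots,I_p$ with rational endpoints. The *type* of $y$ records $q$, these intervals, the values of $\tilde y$ at and between the breakpoints, and the positions of those breakpoints that are rational. There are countably many types.

Consider an $(\varepsilon,m)$-star of a single type, with $m\ge\max\{2,2/\varepsilon\}$. For $j\ne i$,
$$\tilde y^i(k_i)-\tilde y^j(k_i)\ge\varepsilon-\frac1m-\frac{4\varepsilon}{16}>0 .$$
Two step functions of the same type can differ at a label only if it lies in some $I_l$, strictly between their $l$-th breakpoints, which are then irrational. So for each $i$ there is an $l$ such that $k_i$ separates the $l$-th breakpoint of $\tilde y^i$ from those of all the other $\tilde y^j$. That breakpoint is the unique smallest or the unique largest among them. Each $l$ therefore serves at most two indices $i$, and $m\le2p$. ∎

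**Proposition A.3.** *On $\mathbb Q\cap[0,1]$, consider the cost vectors $\rho$ with values in $[0,1]$ that satisfy $\rho(p')\ge\rho(p)-(p'-p)$ for $p'\ge p$. There is a selector $f$ such that*
$$L_{\rm h}(u,\rho)-\rho_*\ge g(\rho,f(u))^2/4 .$$
*If $\rho(X)$ is of this form almost surely, then $\mathcal R(f\circ h)-\mathcal R^*\le2\sqrt{\mathcal R_{\rm h}(h)-\mathcal R^*}$.*

The condition is preserved by averaging. It holds for one minus the revenue of a posted price, or of a second-price auction with reserve $p$, when valuations lie in $[0,1]$.

*Proof.* We use the argument of Riesz's rising sun lemma. Put $\pi=\pi(u)$ and $D(x)=\pi([0,x))-x/2$. Let $\hat p=f(u)$ be the smallest atom of $\pi$ that minimizes $D$ among the atoms.

Then $D(\hat p)\le D(x)$ for all $x\in[0,2]$. Indeed, if some atom is at least $x$, the least such atom has $D$-value at most $D(x)$. Otherwise $D(x)=1-x/2\ge0$, while $D\le0$ at the smallest atom.

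It follows that $\pi([\hat p,\hat p+r))\ge r/2$ for $r\in[0,1]$. With $G=g(\rho,\hat p)\le1$, the condition on $\rho$ gives
$$g(\rho,\pi)\ge\sum_{p\ge\hat p}\pi_p\,\big(G-(p-\hat p)\big)_+=\int_0^G\pi([\hat p,\hat p+r))\,dr\ge\frac{G^2}4 .$$
Apply (2), and then Jensen's inequality. ∎

**Proposition A.4.** *On $\mathbb Q^2\cap[0,1]^2$, no separable convex surrogate is calibrated at all finitely supported distributions on uniform limits of step functions.*

*Proof.* The subfamily with positive infimum satisfies Assumption 2.1. For each $x\in(0,1)$ it contains
$$y^x=1+\mathbf 1_{[0,x]\times[0,1-x]} .$$
Among finitely many of these rectangles, each contains a rational point near its upper right corner that lies in none of the others. So every infinite set of vectors $y^x$ contains $(1,m)$-stars for all $m$. In any countable cover, some part contains infinitely many $y^x$. The subfamily is therefore not thin, and Theorem 2.2 applies. ∎

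**Proposition A.5.** *No convex surrogate is calibrated at all distributions on the 1-Lipschitz functions from $\mathbb Q$ to $[0,1]$.*

*Proof.* Suppose that $(T,L,f)$ is such a surrogate. For $y\in[0,1]^{\mathbb Z}$, let $Iy$ be its piecewise linear interpolation. The function $Iy$ is 1-Lipschitz, and the map $I$ is linear and preserves infima. If $n$ is an integer nearest to $x$, then $g(y,n)\le2g(Iy,x)$. So the loss $L(t,Iy)$, with $f$ followed by rounding to a nearest integer, is calibrated at every distribution on $[0,1]^{\mathbb Z}$. This contradicts Theorem 2.3. ∎
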